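# Effect of User Clustering on the Stability of Poisson Cellular Networks: An Exact Law for Large SIR Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the downlink of a noiseless Poisson cellular network with Rayleigh fading, Bernoulli arrivals, retransmissions and random scheduling of active users. The queues start empty, and their interaction is treated without approximation. The users form any fixed stationary simple point process with a finite range of dependence. As the SIR threshold $\theta$ tends to infinity, we prove that the largest arrival rate leaving at most a fraction $\varepsilon$ of the users unstable is $\exp(-(s_\varepsilon+o(1))\theta^{2/\alpha})$, where $\alpha$ is the path loss exponent. We give a variational formula for $s_\varepsilon$, in which the traffic appears only through the distribution of the longest link in a cell. It follows that, at every user density, every non-Poisson Cox process in this class sustains an exponentially larger rate than Poisson users. The order is reversed for dense clusters whose radius grows faster than $\theta^{1/\alpha}$. No finite number of traffic moments determines the order.

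## I. Introduction

### A. Motivations

Wireless users gather in hot spots, and an operator needs to know whether this makes a network harder or easier to stabilize. Wang, Zhong, Li, Ge, Quek and Mao [1] compared users forming a Poisson point process (PPP) with users forming a Poisson cluster process (PCP). They observed that clustering raises the variance of a cell's arrival rate and yet, at high user density, lowers the probability that a queue is unstable.

Their analysis gives all interfering base stations (BSs) one busy probability and all links one averaged success probability. In the network itself, a single user with a poor link can keep its BS permanently busy and so push other users into instability. This leaves two questions. Does the benefit of clustering survive the interaction of the queues? If variance does not govern stability, which traffic statistic does? We answer both in the limit of a large signal-to-interference ratio (SIR) threshold.

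### B. Related Works

Zhong et al. [2] introduced $\varepsilon$-stability for static Poisson networks and gave separate sufficient and necessary conditions. Cellular networks were treated in [3]. Later analyses refine the decoupling of the queues; Yang, Quek and Poor [4] do so for bipolar networks and describe the exact critical rate as open. The model of [5] couples cells through their mean loads. Rigorous stability results exist for other systems, including ALOHA with many users [6], interference queues on grids [7] and a single uplink cell [8].

For clustered users, the cell load is studied in [1], [9]. The probability that a cell has no users, and so causes no interference, is studied in [10]. Comparing point processes through void probabilities is developed in [11]. We know of no earlier matching asymptotic bounds for the interacting model of [1], and of no proof that clustering improves its stability.

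Several ideas in our proofs come from elsewhere. Lemma 5 uses the saturation argument of Rao and Ephremides [12]. The alternative between persisting and retreating fronts is familiar from monotone recursions [13] and spatial coupling [14]. Growth from a rare empty region comes from bootstrap percolation [15], and the hierarchical treatment of rare faults from Gács [16]. The example in Theorem 5 adapts an idea of Baddeley and Silverman [17].

### C. Contributions

All results concern the model of Section II as $\theta\to\infty$. Write $\delta=2/\alpha$.

- We determine the exact exponent of the critical arrival rate. We also find the limiting unstable probability at rate $e^{-s\theta^\delta}$, for all but countably many $s$ (Theorem 1). The critical rate is exponentially small in $\theta^\delta$, whereas the approximation in [1] scales as $\theta^{-\delta}$.
- We prove that larger void probabilities give better stability (Theorem 2). In particular, every fixed PCP outperforms the PPP of the same intensity by an exponential factor (Theorem 3).
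- We prove the opposite for clusters that are denser than the network average and much wider than $\theta^{1/\alpha}$ (Theorem 4).
- For every $n$, we construct traffic that matches Poisson traffic in all moments up to order $n$ and is exponentially better, and other such traffic that is exponentially worse (Theorem 5).

Section II gives the model and Section III the relevant traffic statistic. Section IV proves the limit law, Section V compares traffic patterns, and Section VI concludes.

## II. System Model

### A. Network Structure

The BSs form a PPP $\Phi_b$ in $\mathbb R^2$, of intensity one by choice of the unit of length. The users form an independent stationary simple point process $\Phi_u$ of intensity $\lambda_u\in(0,\infty)$. We assume a *finite range of dependence*: the restrictions of $\Phi_u$ to sets farther apart than some constant are independent.

This includes both cases of [1], the PPP and the PCP. In the PCP, parents form a PPP of intensity $\lambda_p$, and each generates a PPP of intensity $\lambda_c$ in the disc of radius $r_c$ around it. Thus $\lambda_u=\pi r_c^2\lambda_c\lambda_p$.

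User $x$ is served by its nearest BS $y_x$, at distance $l_x$. The fraction of users with $l_x>r$ is $e^{-\pi r^2}$.

### B. Packet Arrival

Each user has an infinite buffer at its BS, initially empty. In each slot a packet arrives for $x$ with probability $\xi_x=\min(1,\xi_0\zeta_x)$. The marks $\zeta_x$ are i.i.d., positive and of mean one, which covers constant, uniform and exponential rates. We call $(\Phi_b,\Phi_u,\zeta)$ the *geometry*.

### C. Channel and Scheduling

In each slot, every BS with a nonempty queue picks one such queue uniformly and transmits. The packet leaves if the SIR exceeds $\theta$. Arrivals come at the end of the slot. Powers are equal, the path loss exponent is $\alpha>2$, there is no noise, and Rayleigh fading is independent over links and slots. Put

$$\ell=\theta^{1/\alpha},\qquad k(r,z)=\ln\big(1+(r/|z|)^\alpha\big),\qquad k_\theta=\min\{k,\ln(1+\theta)\},$$

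so that $\ell^2=\theta^\delta$. When $\mathcal A$ is the set of active BSs, a transmission to $x$ succeeds with probability $e^{-I_x(\mathcal A)}$, where

$$I_x(\mathcal A)=\sum_{y\in\mathcal A\setminus\{y_x\}}k_\theta\big(l_x,(x-y)/\ell\big).\tag{1}$$

The truncation changes nothing, because $|x-y|\ge l_x$.

We realize the dynamics with independent *driving variables*. For each user and slot these are an arrival indicator, a uniform label and a uniform variable $U_{x,t}$ on $[0,1]$. A BS serves its nonempty queue with the largest label, and succeeds if $U_{x,t}\le e^{-I_x(\mathcal A)}$.

**Definition 1.** Given the geometry, $x$ is *stable* if its queue lengths $Q_x(t)$, $t\ge0$, are tight. The unstable probability and the critical rate are

$$\mathbf P_{\rm us}=\lambda_u^{-1}\,\mathbb E\,\#\{x\in\Phi_u\cap[0,1]^2:\ x\text{ is unstable}\},\qquad \xi_c(\varepsilon)=\sup\{\xi_0:\mathbf P_{\rm us}\le\varepsilon\}.$$

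Thus we average over users, whereas the formula in [1] uses the number of users in a cell of given area.

"With high probability" (w.h.p.) refers to the geometry as $\theta\to\infty$. Since $\Phi_u([0,1]^2)$ is integrable, events of vanishing probability contribute $o(1)$ to $\mathbf P_{\rm us}$. Except in Theorem 4, the laws of $\Phi_u$ and $\zeta$ do not depend on $\theta$.

## III. Traffic Statistic

Let $R_y$ be the length of the longest link of BS $y$, with $R_y=0$ if it has no users. Let $G(r)$ be the intensity of BSs with $R_y>r$. If $V$ is the typical Voronoi cell, centered at its BS, and $v(E)=\mathbb P(\Phi_u(E)=0)$ is the void probability, then

$$G(r)=1-\mathbb E\,v\big(V\cap\{|z|>r\}\big).\tag{2}$$

**Lemma 1.** *$G$ is continuous and nonincreasing on $[0,\infty)$, and $G(r)\le\min(1,\lambda_ue^{-\pi r^2})$. Moreover $G(r)<G(0)$ for $r>0$.*

*Proof.* The intensity of BSs with $R_y\in(a,b]$ is at most that of users with $l_x\in(a,b]$, namely $\lambda_u(e^{-\pi a^2}-e^{-\pi b^2})$. This gives continuity and the bound. The last claim holds because a positive fraction of users lie in cells of diameter less than $r$. ∎

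Given $h\ge1$, call a BS *tame* if its cell lies in the open disc of radius $h$ around it and contains at most $h$ users, all with $\zeta_x\in[1/h,h]$. Otherwise call it *wild*. Tameness, and the users of a tame BS, are determined by the geometry within distance $2h$. As $h\to\infty$, the intensity $\beta_h$ of wild BSs tends to zero, and so does the fraction of users they serve.

**Lemma 2.** *Let $\Xi\subset\Phi_b$ have intensity $w$ and be selected by a translation-invariant rule that inspects the geometry within a fixed distance. For a fixed square $B$ and $r>0$,*

$$\sup_{z,E}\Big|\ell^{-2}\sum_{y\in\Xi\cap\ell(B\cap E)}k_\theta(r,z-y/\ell)-w\int_{B\cap E}k(r,z-z')\,dz'\Big|\to0$$

*in probability. Here $z\in\mathbb R^2$, and $E$ ranges over discs, possibly empty, and their complements.*

*Proof.* For each square $B'$, finite dependence gives $\operatorname{Var}\Xi(\ell B')=O(\ell^2)$, so $\ell^{-2}\Xi(\ell B')\to w|B'|$. Partition $B$ by a fine grid. The grid squares meeting any one circle have uniformly small total area. This proves the claim for the bounded, uniformly continuous kernel $\min(k,M)$.

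The remainder of the kernel is supported on $|z-z'|\le a_M$, where $a_M\to0$ as $M\to\infty$. Cover $\ell B$ by grid squares of side $\sqrt\ell$. W.h.p. each holds at most $2\ell$ BSs. Squares within distance $2\sqrt\ell$ of $\ell z$ then contribute $O(\ell\ln\theta)=o(\ell^2)$. On any other square, the distance to $\ell z$ varies by a factor of at most two. These squares contribute at most $2\ell^2\int_{|z'|\le2a_M}k(r,z'/2)\,dz'$ to the remainder. Let $M\to\infty$. ∎

## IV. Performance Evaluation

### A. Congestion Fronts

Define

$$K=\int_{\mathbb R^2}k(1,z)\,dz=\frac{\pi^2}{\sin\pi\delta},\qquad \Psi(r,d)=\int_{z_1>d}k(r,z)\,dz .$$

The function $\Psi$ is continuous and increasing in $r$. In $d$ it decreases from $Kr^2$ to $0$, with $\Psi(r,0)=Kr^2/2$.

**Definition 2.** A *front* is a finite nonempty list of *steps* $(w_j,r_j,d_j)$, with weights $w_j>0$, radii $r_j>0$ and positions $d_j\in\mathbb R$, such that

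$$\sum_{j:\,r_j\ge r}w_j\le G(r)\qquad\text{for all }r>0.\tag{3}$$

Its *weight* and *level* are

$$W=\sum_jw_j,\qquad \sigma=\min_i\sum_jw_j\Psi(r_i,d_j-d_i).$$

Step $j$ represents busy BSs of density $w_j$, each with a link longer than $r_j$, occupying the half-plane $z_1>d_j$. The level is the least interference exponent felt at the edge of a step. For $s>0$ put

$$q(s)=\sup\{W:\sigma>s\},\qquad P_\infty(s)=\exp\Big(-\frac{\pi s}{Kq(s)}\Big),\qquad s_c=\sup\sigma ,\tag{4}$$

with suprema over fronts. For $s\ge s_c$ set $q(s)=P_\infty(s)=0$.

**Lemma 3.**

1. *$\frac K2\sup_r r^2G(r)\le s_c\le K\sup_r r^2G(r)$. In particular $0<s_c<\infty$.*
2. *For $s<s_c$, we have $q(s)=G\big(\sqrt{s/(Kq(s))}\big)<G(0)$.*
3. *On $(0,s_c)$, $P_\infty$ is strictly decreasing and bounded away from zero.*

*Proof.* If $r$ is the least radius of a front, then

$$\sigma\le Kr^2W,\qquad W\le G(r).\tag{5}$$

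A single step $(G(r),r,0)$ has level $Kr^2G(r)/2$. This proves 1).

Write $q=q(s)$ and $r_s=\sqrt{s/(Kq)}$. By (5), $q\le G(r_s)$. If the inequality were strict, choose $r>r_s$ with $G(r)>q$, and a front with $\sigma>s$ and $Kr^2W>s$. Adding the step $(G(r)-W,r,d)$ with $d$ large gives a front of level above $s$ and weight above $q$, which is impossible. With Lemma 1, this proves 2).

Strict monotonicity in 3) holds because $q$ is nonincreasing. For $s\ge s_c/2$, (5) and Lemma 1 bound the least radius $r$ of any front with $\sigma>s$ by a constant. Also $P_\infty(s)\ge e^{-\pi r^2}$ by (5). ∎

The next lemma gives the complementary object: a profile along which congestion of density above $q$ must retreat.

**Lemma 4.** *Let $0<s'<s''$. For every small $\eta>0$ there are radii $0=r_0<r_1<\dots<r_J$ and positions $d_1,\dots,d_J\ge0$ such that $G(r_i)=G(0)-i\eta$, $0<G(r_J)<q(s')+2\eta$, and*

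$$\Gamma_i(d):=Kr_i^2G(r_J)+\eta\sum_{j=1}^J\Psi(r_i,d_j-d_i)\le s''\qquad(1\le i\le J).\tag{6}$$

*Proof.* Write $q=q(s')<G(0)$. Let $J$ be the largest integer with $G(0)-J\eta\ge q+\eta$, and choose the radii by continuity. Since $\eta\le\lambda_ue^{-\pi r_J^2}$, for small $\eta$ we have

$$2\eta+3\eta Kr_J^2<s''-s'.\tag{7}$$

Choose $M>0$ with $\Psi(r_J,M/J)\le\eta$. Consider the vectors $d\in[0,M]^J$ such that, for each $i$, either $d_i=0$ or $\Gamma_i(d)\le s''$. They form a nonempty compact set. Take one that maximizes $\sum_i d_i$.

Raising $d_i$ lowers every other $\Gamma_j$. Hence $d_i<M$ implies $\Gamma_i(d)\ge s''$. If all $d_i$ are positive, (6) holds and we are done.

Otherwise the points $d_1,\dots,d_J,M$ include $0$ and leave a gap of length at least $M/J$. Let $S\ne\emptyset$ index the points at or below the lower end of this gap. For $i\in S$ we have $\Gamma_i(d)\ge s''$, and the terms $j\notin S$ contribute at most $\eta$.

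Take a front of level above $s'$ and weight $W>q-\eta$. If $q=0$, take the empty list and $W=0$. Shift its positions so far toward $-\infty$ that it contributes at least $Kr_i^2W-\eta$ at radius $r_i$ and position $d_i$, for each $i\in S$. Now add the steps $(\eta,r_i,d_i)$, $i\in S$.

Condition (3) is unchanged for $r>r_J$. For $r\in(r_{i-1},r_i]$, its left side is at most $q+(J-i+1)\eta\le G(r_i)\le G(r)$. So the result is a front.

The sums at its old steps have only increased. Since $G(r_J)-W<3\eta$, the sum at each new step is at least $s''-2\eta-3\eta Kr_J^2$, which exceeds $s'$ by (7). The weight is at least $W+\eta>q$, contradicting the definition of $q$. ∎

### B. Unstable Queues

**Lemma 5.** *Fix the geometry. Let $S$ be a finite set of users and $\mathcal A$ the set of their BSs. Suppose that*

$$\xi_x>e^{-I_x(\mathcal A)}\tag{8}$$

*for all $x\in S$. Then every user satisfying (8), whether in $S$ or not, has $\liminf_t Q_x(t)/t>0$ almost surely.*

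*Proof.* Let $X_{x,t}$ be the arrival indicator minus $\mathbf 1\{U_{x,t}\le e^{-I_x(\mathcal A)}\}$. Under (8) it has positive mean. Consider the event that each $x\in S$ receives a packet in slot $t$ and has $X_{x,t+1}+\dots+X_{x,t+n}\ge0$ for all $n$. It has positive probability, so by the ergodic theorem it occurs for some $t$.

While all of $\mathcal A$ is active, the increment of $Q_x$ in a slot is at least the corresponding $X_x$. By induction, no queue of $S$ empties after slot $t$. The strong law of large numbers finishes the proof. ∎

**Lemma 6.** *For $s>0$, $\mathbf P_{\rm us}\ge P_\infty(s)-o(1)$ uniformly over $\xi_0\ge e^{-s\ell^2}$.*

*Proof.* Assume $s<s_c$. Take a front with $\sigma>s$, shifted so that all $d_j\ge0$. Choose $r$ and $\gamma>0$ with $s+3\gamma<\min(\sigma,Kr^2W)$.

Order the steps by decreasing radius. By (3) and continuity, there are $t_j\ge r_j$ with $G(t_j)=w_1+\dots+w_j$. With $t_0=\infty$, the intervals $E_j=(t_j,t_{j-1}]$ are disjoint, and BSs with $R_y\in E_j$ have intensity $w_j$. Put

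$$f_\rho(a,z)=\sum_jw_j\int_{|z'|\le\rho-d_j}k(a,z-z')\,dz'.$$

This function is continuous in $z$. It is nonincreasing in $|z|$, because $k(a,\cdot)$ is a mixture of indicators of centered discs. As $\rho\to\infty$, dominated convergence gives

$$f_\rho(r,0)\to Kr^2W,\qquad f_\rho(r_i,z)\to\sum_jw_j\Psi(r_i,d_j-d_i)\quad\text{for }|z|=\rho-d_i.$$

Fix $\rho$ so that all these quantities exceed $s+3\gamma$. Take $h$ so large that counting only tame BSs in the weights lowers them by less than $\gamma$.

Let $\mathcal A$ consist of the tame BSs with $R_y\in E_j$ and $|y|\le\ell(\rho-d_j)$ for some $j$. Let $S$ contain a farthest user of each. Omitting the serving BS in (1) costs at most $\ln(1+\theta)=o(\ell^2)$. So by Lemma 2, w.h.p.,

$$I_x(\mathcal A)\ge(s+\gamma)\ell^2$$

for all $x\in S$ and all users $x\in[0,1]^2$ with $l_x>r$.

Users of tame BSs have $\xi_x\ge e^{-s\ell^2}/h$, so Lemma 5 applies for large $\ell$. Letting $h\to\infty$ gives $\liminf\mathbf P_{\rm us}\ge e^{-\pi r^2}$. Finally optimize over $r$ and the front. ∎

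**Remark 1.** This proof uses only the geometry within distance $(\rho+1)\ell$ of the origin, and $\rho$ depends only on the front, $s$, $r$ and $\gamma$.

### C. Stability of a Chain of Blocks

For the converse, we will clear congestion starting from a large region with no BSs. The nearest such region is exponentially far away, and queues along the way keep receiving packets while they wait to be cleared. The next lemma controls this accumulation.

**Lemma 7.** *Fix $C\ge1$, $\gamma>0$ and an integer $b\ge1$. The following holds for all large $\ell$ and every fixed geometry. Let $p\in[e^{-C\ell^2},1]$, and let $B_1,B_2,\dots$ be sets of users, called blocks, such that:*

- *(a) $|B_j|\le C\ell^2$, and $B_j=\emptyset$ for $j>e^{C\ell^2}$;*
- *(b) no cell meets both $B_i$ and $B_j$ when $|i-j|\ge b$;*
- *(c) each user in a block has $\xi_x\le pe^{-\gamma\ell^2}$, and its cell has at most $C$ users;*
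- *(d) if $|i-j|=1$ and $\emptyset\ne S\subset B_j\setminus B_i$, then some $x\in S$ has success probability at least $p$ in every state in which the queues of $(B_i\cup B_j)\setminus S$ are empty.*

*Then there is $c>0$ such that $\sup_t\mathbb E\,e^{cQ_x(t)}<\infty$ for all $x\in B_1$.*

*Proof.* We build a hierarchy. Each level has *units* $j=1,2,\dots$ and times $t=0,1,\dots$. Unit $j$ has a set $D_j$ of *down* times and a set $F_j$ of *fault* times, neither containing $0$. It is *up* when it is not down. Each level will have constants $A\ge1$ and $\varphi$ with these properties:

- **(P1)** If $t-1\notin D_j$ and $t\notin F_j$, then $t\notin D_j$.
- **(P2)** If $|i-j|=1$, $u\notin D_j$ and $v>u$, then $|D_j\cap(u,v]|\le AZ$, where $Z=|D_i\cap(u,v]|+|F_j\cap(u,v]|$.
- **(P3)** $\mathbb P(t\in F_j)\le\varphi$. Fault events at points $(j,t)$ at sup-distance at least $4$ depend on disjoint sets of driving variables.

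A time at one level is a *window* of consecutive times at the level below, and window $0$ is the initial instant.

By summing over runs, it suffices to check (P2) when $j$ is down throughout $(u,v]$. In that case call $t\in[u,v]$ *normal* if $t\ge u+2$, $t-1\notin D_i$ and $t\notin F_j$. Property (P1) gives $u+1\in F_j$. Hence at most $2+Z\le3Z$ times in $[u,v]$ are abnormal.

*Step 1: The first level.* Put $n=\lfloor e^{\gamma\ell^2/4}\rfloor$. A *round* is $\tau=\lceil Cn/p\rceil$ slots, a window is $4n$ rounds, and a unit is the union of $bn$ consecutive blocks. A unit is up at $t$ if all its queues are empty at the end of some round of window $t$.

User $x$ has an *opportunity* in a slot if its label is the largest in its cell and its variable $U$ is at most $p$. A given round contains no opportunity for $x$ with probability at most $e^{-n}$. Declare $t\in F_j$ if, during windows $t-1$ and $t$, the users of units $j-1,j,j+1$ receive at least $n$ packets in total, or one of them has a round without an opportunity.

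The mean number of these arrivals is $O(\ell^2n^3e^{-\gamma\ell^2})=o(1)$. The probability of at least $n$ arrivals is at most the $n$th power of this mean. With (b), we obtain (P3) with $\varphi=e^{-n/2}$.

Suppose a round starts with a backlogged block next to a block whose queues are all empty. Suppose also that neither block receives a packet during the round and that all their users have opportunities. Then (d) forces a departure from the backlogged block in that round.

Now let a unit be up at $t-1$, with fewer than $n$ arrivals and no missing opportunity in windows $t-1,t$. From its empty instant to the end of window $t$, it holds fewer than $n$ packets. Each user lies in at most $b$ blocks, so one of its blocks always has all queues empty. Thus each round of window $t$ contains an arrival, contains a departure, or has the unit empty throughout. Each of the first two cases occurs fewer than $n$ times. So the unit is empty throughout more than $2n$ rounds of window $t$. This proves (P1).

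In a normal window, the same conclusion applies to unit $i$. More than $n$ of its empty rounds contain no arrival to unit $j$. Unit $j$ is backlogged at the start of each, so its backlogged block nearest to $i$ has a departure. Hence the backlog of $j$ falls by at least one in every normal window.

In any window that backlog rises by at most $Y=4bCn^2\ell^2\tau$, and it vanished during window $u$. So there are at most $3YZ$ normal windows. This proves (P2) with $A=3(Y+1)=e^{O(\ell^2)}$.

*Step 2: Passing to the next level.* Put $m=\lfloor\sqrt n\rfloor$, and suppose the current level has

$$A\ge m,\qquad\varphi\le A^{-6m}.\tag{9}$$

A new unit has $m$ consecutive old units as members. A new window has $T=\lceil4m^2A^{2m}\rceil$ old times. New unit $j$ is up at $t$ if all its members are up simultaneously at some old time in window $t$. It has a fault at $t$ if the members of $j-1,j,j+1$ have at least $m$ old faults in total in windows $t-1,t$.

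Consider an interval of old times starting just after an instant at which all members of a new unit are up. Let $o$ be any old unit inside or adjacent to it. Iterating the old (P2) gives, over that interval,

$$\text{down time of any member}\le A^m\big(\text{down time of }o+\text{number of faults of members}\big).\tag{10}$$

Suppose a new unit is up at $t-1$ and its members have fewer than $m$ faults in windows $t-1,t$. Some member has no fault, and it stays up by the old (P1). Take it as $o$. By (10), each member is down at most $mA^m$ times in window $t$. Since $m^2A^m<T$, the new (P1) follows.

For the new (P2), take $o$ to be the member of $i$ adjacent to $j$. Apply (10) to $j$, from an all-up instant in window $u$ to the end of window $v$. By the previous paragraph, a normal window adds at most $mA^m+m\le2mA^m$ to the bracket. Any other window adds at most $2mT$. At every old time in windows $u+1,\dots,v$, some member of $j$ is down. Therefore

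$$(v-u)T\le mA^m\big(2mA^m(v-u)+6mTZ\big).$$

The choice of $T$ gives $v-u\le12m^2A^mZ$. So (P2) holds with $A'=A^{2m}$.

Among any $m$ fault points, at least $m/16$ agree modulo $4$ in both coordinates. Faults at such points are independent. A union bound and (9) bound the new fault probability by

$$(6mT\varphi)^{m/16}\le(A^{3m}\varphi)^{m/16}\le\varphi^{m/32}=:\varphi'.$$

New fault events at distance at least $4$ involve old points separated by a whole unit or window. Hence (P3) is preserved.

*Step 3: Conclusion.* Each application of Step 2 divides $\ln(1/\varphi)/\ln A$ by $64$. At the first level this ratio is at least a constant times $n/\ell^2$, and $n/(m\ell^2)\to\infty$. So for large $\ell$, (9) holds through any fixed number of applications. Apply Step 2 exactly $\lceil9C/\gamma\rceil$ times.

Unit $1$ now contains more than $e^{C\ell^2}$ blocks. By (a), unit $2$ has no users and is never down. If unit $1$ is up at $v-L$ and down throughout $(v-L,v]$, then (P2) requires at least $L/A$ faults in that interval. Splitting times modulo $4$ and applying the Chernoff bound, this has probability at most

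$$4(4eA\varphi)^{L/(4A)}\le4\cdot2^{-L/(4A)}.$$

Every window in which unit $1$ is up contains an instant at which all queues of $B_1$ are empty. So the time since the last such instant has an exponential tail, uniformly in the current time. This time bounds $Q_x$ for $x\in B_1$. ∎

### D. Stable Queues

**Lemma 8.** *For $s>0$, $\mathbf P_{\rm us}\le P_\infty(s-)+o(1)$ uniformly over $\xi_0\le e^{-s\ell^2}$.*

*Proof. Step 1: Constants.* Choose $0<s'<s''<s$, and take $\eta,r_i,d_i$ from Lemma 4. Put

$$\gamma=(s-s'')/3,\qquad p=e^{-(s''+\gamma)\ell^2},\qquad r_*=\sqrt{s''/(KG(r_J))}.$$

By (6), $r_*\ge r_J$. By dominated convergence we can fix $\rho$ so large that

$$\eta\sum_j\int_{|z'|\ge H+d_j}k(r_i,z-z')\,dz'\le\eta\sum_j\Psi(r_i,d_j-d_i)+\frac\gamma4\tag{11}$$

whenever $H\ge\rho$ and $\big||z|-H-d_i\big|\le1/\rho$, and also

$$\int_{|z'|\ge\rho}k(r_*,z-z')\,dz'\le\frac\gamma4\qquad(|z|\le1).\tag{12}$$

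Take any $h$ with $Kr_*^2\beta_h\le\gamma/4$. Let $c_\alpha=\int_{|z|>1}(e^{|z|^{-\alpha}}-1)\,dz$. Since $\alpha>2$, there is an integer $L\ge2(\rho+\max_jd_j+3)$ such that, with $\Lambda=2L+1$,

$$\frac{\gamma L^\alpha}{4(2r_*)^\alpha}-c_\alpha L^2\ge5\Lambda^2.\tag{13}$$

*Step 2: Nearby interference.* The *tiles* are the squares of side $\ell$ centered at the points $\ell c$, $c\in\mathbb Z^2$. A BS has *type* $0$ if it is within $2h$ of its tile's boundary, is wild, or has $R_y>r_J$. Otherwise it has type $i$ if $R_y\in(r_{i-1},r_i]$. The remaining BSs have no users. Types are determined by the geometry inside the tile.

Put $w_0=G(r_J)+\beta_h$, and $w_i=\eta$ for $i\ge1$. Call a tile $\ell B$ *good* if it holds at most $2\ell^2$ BSs and

$$\ell^{-2}\sum_{\substack{y\in\ell(B\cap E)\\ \text{of type }i}}k_\theta(r,z-y/\ell)\le w_i\int_{B\cap E}k(r,z-z')\,dz'+\frac{\gamma}{4(J+1)\Lambda^2}\tag{14}$$

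for all types $i$, all $r\in\{r_1,\dots,r_J,r_*\}$, and all $z,E$ as in Lemma 2.

The boundary strip holds $O(\ell)$ BSs w.h.p., which add only $o(1)$ to the left side. So by Lemma 2 a given tile is good w.h.p. A tile with no BSs is always good. Call a site $c\in\mathbb Z^2$ *open* if the $\Lambda^2$ tiles indexed within sup-distance $L$ of $c$ are good.

*Step 3: Distant interference.* Put $\Sigma_c=\sum|y/\ell-c|^{-\alpha}$, summed over BSs with $|y/\ell-c|>L$. The Laplace functional of the PPP gives $\mathbb E\,e^{L^\alpha\Sigma_c}=e^{c_\alpha L^2\ell^2}$. By (13) and Markov's inequality, the bound

$$(2r_*)^\alpha\Sigma_c\le\gamma\ell^2/4\tag{15}$$

fails with probability at most $e^{-5\Lambda^2\ell^2}$. So w.h.p. it holds at every site within sup-distance $N=e^{2\Lambda^2\ell^2}$ of the origin.

Let $x$ be a user with $|x/\ell-c|\le L/2$ and $l_x\le r_*$. Since $k(r,z)\le(r/|z|)^\alpha$, the left side of (15) bounds the contribution to $I_x$ of all BSs outside the $\Lambda^2$ tiles around $c$.

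*Step 4: A path to a region without BSs.* Consider paths in $\mathbb Z^2$ with steps $(1,0)$ and $(1,\pm1)$. We use two standard facts.

- A random field with a fixed range of dependence, whose sites are open with probability tending to one, dominates an independent field with density tending to one [18].
- In such an independent field, the probability of an infinite open oriented path from the origin tends to one [19].

Hence w.h.p. there is an infinite open path from the origin.

Reveal all users and marks. At stage $a=0,1,\dots$, reveal the BSs in the tile columns up to $a\Lambda+L$. If an open path from the origin reaches column $a\Lambda$, choose an endpoint $c$ in that column. The $\Lambda^2$ tiles around $c+(\Lambda,0)$ are unrevealed, and contain no BS with conditional probability $e^{-\Lambda^2\ell^2}$. In that event the sites $c+(1,0),\dots,c+(\Lambda,0)$ are all open. The outcome is known at the next stage.

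The probability that an infinite path exists and the first $\lfloor N/\Lambda\rfloor$ trials all fail is at most $(1-e^{-\Lambda^2\ell^2})^{\lfloor N/\Lambda\rfloor}\to0$. So w.h.p. there is an open path $c_1=0,c_2,\dots$ of at most $N$ steps, with (15) at every site, whose last site has no BS in its $\Lambda^2$ tiles. Fix such a geometry.

*Step 5: The blocks.* For a BS $y$ of type $i\ge1$, define its *height* relative to $c$ as $|y/\ell-c|-d_i$. Let $B(c)$ consist of the users of all BSs of positive type and height at most $\rho+2$. For large $\ell$, these users and BSs lie within $\ell L/2$ of $\ell c$.

Let $x_0\in[0,1]^2$ be any user with a tame BS and $l_{x_0}\le r_*$. Put $B_1=B(c_1)\cup\{x_0\}$ and $B_j=B(c_j)$ along the rest of the path. The last block contains no users, and we continue with empty sets.

Conditions (a)–(c) of Lemma 7 hold with $b=L+1$ and a constant $C$. In particular, $\xi_x\le he^{-s\ell^2}\le pe^{-\gamma\ell^2}$ for large $\ell$.

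To check (d), let $S\subset B_j\setminus B_i$ be nonempty, with $|i-j|=1$. Suppose first that $S$ meets $B(c_j)$. Choose $x\in S\cap B(c_j)$ whose BS has the least height $H$ relative to $c_j$, and let $a$ be its type. Since $x\notin B(c_i)$ and $|c_i-c_j|<2$, we have $H>\rho$.

When the queues of $B_j\setminus S$ are empty, every BS of positive type and height below $H$ is idle. Sum (14) over types and nearby tiles, and use (11), (15) and (6). For large $\ell$ this gives

$$\ell^{-2}I_x\le Kr_a^2\big(G(r_J)+\beta_h\big)+\eta\sum_{a'}\Psi(r_a,d_{a'}-d_a)+\frac{3\gamma}4\le s''+\gamma.$$

The only other case is $j=1$, $S=\{x_0\}$ and $x_0\notin B(c_1)$. Then all BSs of positive type within $\rho\ell$ of the origin are idle. Using (12) in place of (11),

$$\ell^{-2}I_{x_0}\le Kr_*^2\big(G(r_J)+\beta_h\big)+\frac{3\gamma}4\le s''+\gamma.$$

So (d) holds, and $x_0$ is stable by Lemma 7.

Letting $h\to\infty$ gives $\limsup\mathbf P_{\rm us}\le e^{-\pi r_*^2}$. Since $G(r_J)<q(s')+2\eta$, letting $\eta\to0$ gives the bound $P_\infty(s')$. Finally let $s'\uparrow s$. ∎

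### E. Unstable Probability

**Theorem 1.** *Consider the model of Section II, with the laws of $\Phi_u$ and $\zeta$ fixed, as $\theta\to\infty$.*

1. *Let $\xi_0=e^{-s\theta^\delta}$. At every continuity point $s>0$ of $q$, and hence for all but countably many $s$,*
$$\mathbf P_{\rm us}\to P_\infty(s).$$
2. *For every $\varepsilon\in(0,1)$, $\xi_c(\varepsilon)=\exp\big(-(s_\varepsilon+o(1))\theta^\delta\big)$, where*
$$s_\varepsilon=\sup_{\rm fronts}\min\Big\{\sigma,\ \frac K\pi W\ln\frac1\varepsilon\Big\}\in(0,\infty).\tag{16}$$
3. *$P_\infty$ jumps from a positive value to zero at $s_c$, and $s_\varepsilon=s_c$ for all sufficiently small $\varepsilon$.*

*Proof.* Part 1) follows from Lemmas 6 and 8.

By (4), $P_\infty(s)>\varepsilon$ exactly when $s<s_\varepsilon$. For such $s$, Lemma 6 gives $\xi_c(\varepsilon)\le e^{-s\theta^\delta}$ for large $\theta$. If $s>s_\varepsilon$, Lemma 3 gives $P_\infty(s-)<\varepsilon$, and Lemma 8 gives $\xi_c(\varepsilon)\ge e^{-s\theta^\delta}$ for large $\theta$. This proves 2).

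Part 3) follows from part 3) of Lemma 3. ∎

**Remark 2.** The proofs give linear growth for the unstable users and bounded exponential moments for the stable ones. So the theorem is unchanged if stability is defined by bounded means or by $Q_x(t)/t\to0$.

**Remark 3.** The formula in [1, Theorem 2] depends on $\xi_0$ and $\theta$ only through $\xi_0(1+\theta^\delta/\operatorname{sinc}\delta)$. It therefore places the onset of instability at rates of order $\theta^{-\delta}$. Lemma 6, with $s\downarrow0$, shows that $\mathbf P_{\rm us}\to1$ at every rate that decays polynomially in $\theta$. The law of $\zeta$ does not enter (16), so uniform and exponential rates have the same exponent.

## V. Effect of Traffic Statistics

A smaller $s_\varepsilon$ means a critical rate that is larger by a factor exponential in $\theta^\delta$. Throughout, $\varepsilon\in(0,1)$ and the user processes satisfy the assumptions of Section II.

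### A. Void Probabilities

**Theorem 2.** *Suppose two user processes have void probabilities $v(E)\ge v'(E)$ for all bounded Borel sets $E$. Then $P_\infty\le P'_\infty$ and $s_\varepsilon\le s'_\varepsilon$. If also $v(E)>v'(E)$ whenever $E$ has nonempty interior, then $s_\varepsilon<s'_\varepsilon$ and $s_c<s'_c$.*

*Proof.* By (2), $G\le G'$. So every front for $G$ is a front for $G'$, which proves the first claim.

Under the strict hypothesis, $G(r)<G'(r)$ for all $r\ge0$. Put $s_0=s_\varepsilon/2$. We will raise the level and weight of every $G$-front with $\sigma\ge s_0$ by fixed positive amounts.

For $d\ge r$, $\Psi(r,d)$ lies between two positive constant multiples of $r^\alpha d^{2-\alpha}$. Let $\nu=\alpha/(\alpha-2)>1$. Choose $a,C\ge1$ so that

$$Kr^2G(r/2)\le s_0/4\quad(r\ge a),\qquad\Psi(r,Cr^\nu)\le s_0/4\quad(r\ge1).$$

Call a step *short* if its radius is at most $a$.

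Fix a step $i$ and put $r=\max(r_i,a)$. Steps of radius above $r/2$ contribute at most $s_0/4$ to its sum. So do steps at positions beyond $d_i+Cr^\nu$. Hence the steps with radius at most $r/2$ and position at most $d_i+Cr^\nu$ contribute at least $s_0/2$.

If $r_i\le a$, these steps are short and have total weight at least $w_*=s_0/(2Ka^2)$. If $r_i>a$, move to one of them and repeat until a short step is reached. The radius at least halves at each move. It follows that short steps of total weight at least $w_*$ lie at positions at most $d_i+3Cr_i^\nu$. They contribute at least $w_*\Psi(r_i,3Cr_i^\nu)$, which is bounded below independently of $r_i$.

Thus short steps contribute at least some $c>0$ to every sum, where $c$ does not depend on the front. Multiply their weights by $1+\kappa$, where $\kappa=\min_{[0,a]}(G'-G)>0$. Since $W\le1$, the result is a front for $G'$. Its level has risen by at least $\kappa c$ and its weight by at least $\kappa w_*$. By (16), $s'_\varepsilon>s_\varepsilon$. Taking $\varepsilon$ small gives $s'_c>s_c$. ∎

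### B. Clusters of Fixed Size

Let $s^{\rm P}_\varepsilon(\lambda)$ be the exponent for a PPP of intensity $\lambda$. By Theorem 2 it is strictly increasing in $\lambda$.

**Theorem 3.** *Every stationary Cox process of intensity $\lambda_u$ that is simple, has a finite range of dependence and is not a PPP satisfies $s_\varepsilon<s^{\rm P}_\varepsilon(\lambda_u)$. For the PCP with $\lambda_u$ and $r_c$ fixed, $s_\varepsilon$ is strictly decreasing in $\lambda_c$, and is $O(1/\lambda_c)$ as $\lambda_c\to\infty$.*

*Proof.* Let $\mu$ be the directing measure. By Jensen's inequality, $v(E)=\mathbb E\,e^{-\mu(E)}\ge e^{-\lambda_u|E|}$, with equality only if $\mu(E)$ is almost surely constant.

Suppose equality holds for a bounded $E$ with nonempty interior, and let $B$ be a square. Finitely many translates of $E$ cover $B$, so $\mu(B)$ is bounded. The function $g(z)=\operatorname{Cov}(\mu(B+z),\mu(B))$ is continuous. It has compact support, since for disjoint squares it equals the covariance of the user counts.

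The variable $\int_E\mu(B+z+u)\,du=\int_B\mu(E+z+u)\,du$ is constant, so $g*\mathbf 1_{-E}=0$. Both Fourier transforms are entire, hence $g=0$. Thus $\mu$ is deterministic, which was excluded. Theorem 2 now gives the first claim.

For the PCP, let $a_E(z)$ be the area of the part of $E$ within distance $r_c$ of $z$. Then

$$-\ln v(E)=\frac{\lambda_u}{\pi r_c^2}\int\frac{1-e^{-\lambda_ca_E(z)}}{\lambda_c}\,dz .$$

For $|E|>0$ this is strictly decreasing in $\lambda_c$, so Theorem 2 applies again.

Finally, let $R_V=\max_{z\in V}|z|$, which has finite moments of all orders. A cell has users only if some parent lies within $R_V+r_c$ of its BS. Hence

$$r^2G(r)\le\pi\lambda_p\,\mathbb E\big[R_V^2(R_V+r_c)^2\big]=O(1/\lambda_c).$$

Now use $s_\varepsilon\le s_c$ and Lemma 3. ∎

**Remark 4.** The variance computed in [1, Lemma 4] increases with $\lambda_c$ along the same family. Theorem 3 therefore proves, for large $\theta$, the phenomenon observed in [1], and does so at every user density. The cause is that clustering leaves fewer cells with a long link. For $s$ strictly between the two values of $s_c$, the unstable probability tends to zero for clustered users and stays bounded away from zero for Poisson users.

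### C. Clusters Wider Than the Interference Range

**Theorem 4.** *Consider the PCP with $\lambda_c>\lambda_u$ fixed and $r_c/\theta^{1/\alpha}\to\infty$. Then*

$$\liminf_{\theta\to\infty}\theta^{-\delta}\ln\frac1{\xi_c(\varepsilon)}\ \ge\ s^{\rm P}_\varepsilon(\lambda_c)\ >\ s^{\rm P}_\varepsilon(\lambda_u).$$

*Proof.* Let $0<s<s^{\rm P}_\varepsilon(\lambda_c)$. Choose a front for the PPP of intensity $\lambda_c$, and a radius $r$, with $\sigma>s$, $Kr^2W>s$ and $e^{-\pi r^2}>\varepsilon$. This is also a front for intensity $j\lambda_c$, for every $j\ge1$. Take $\rho$ as in Lemma 6.

The probability that a cluster boundary meets the disc of radius $(\rho+1)\ell$ around the origin is $O(\ell/r_c)=o(1)$. Otherwise, given the parents, the users in that disc form a PPP of intensity $M\lambda_c$, where $M$ is the number of clusters covering the origin. Unconditionally, $M$ is Poisson with mean $\lambda_u/\lambda_c$.

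Apply the proof of Lemma 6 for each value of $M$, as Remark 1 allows. By Fatou's lemma, uniformly over $\xi_0\ge e^{-s\ell^2}$,

$$\liminf\mathbf P_{\rm us}\ge\frac1{\lambda_u}\sum_{j\ge1}\mathbb P(M=j)\,j\lambda_c\,e^{-\pi r^2}=e^{-\pi r^2}>\varepsilon .$$

Hence $\xi_c(\varepsilon)\le e^{-s\theta^\delta}$ for large $\theta$. ∎

### D. Moments of the Traffic

**Theorem 5.** *For every $n\ge1$ and $\lambda_u$, there are two stationary isotropic user processes of finite range whose factorial moment measures up to order $n$ equal those of the PPP of intensity $\lambda_u$, and whose exponents satisfy*

$$s^+_\varepsilon<s^{\rm P}_\varepsilon(\lambda_u)<s^-_\varepsilon .$$

*In particular, the total arrival rate of the typical cell has the same first $n$ moments in all three networks.*

*Proof.* Take an auxiliary PPP of intensity one. Place a unit disc around each of its points that has no other point within distance two. These discs are disjoint.

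Outside the discs, let the users form a PPP of intensity $\lambda_u$. In each disc, independently place a random number of independent uniform users, with generating function

$$e^{\pi\lambda_u(z-1)}\pm\kappa(1-z)^{n+1}.$$

For small $\kappa>0$, both signs give probability distributions with the first $n$ factorial moments of the Poisson law. This proves the statements about moments.

A set occupying a fraction $t$ of a disc has void probability $e^{-\pi\lambda_ut}\pm\kappa t^{n+1}$ there. A set of positive area overlaps a disc in positive area with positive probability. Its void probability is therefore strictly above the Poisson value for the plus sign and strictly below it for the minus sign. Apply Theorem 2. ∎

## VI. Conclusion

For large SIR thresholds and traffic with a finite range of dependence, we have determined the stability exponent of the interacting network of [1]. The relevant traffic statistic is the distribution of the longest link in a cell. Poisson clusters of fixed size improve stability exponentially, while dense clusters much wider than the interference range worsen it exponentially. No finite number of moments predicts the direction of the effect.

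The results are asymptotic and come with no rate of convergence. They do not decide the comparison at a given moderate threshold, such as the value $\theta=10$ used in [1].
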